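# The price of convexity in variance-based regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi and Namkoong replace the sample variance penalty by a convex objective, the worst-case empirical risk over a $\chi^2$ ball. We determine how much other convex objectives can improve on theirs. We allow any convex, monotone, symmetric aggregate of the sample losses that commutes with adding a constant, together with any convex regularizer minimized at the origin. For every symmetric convex class of predictors, a $\chi^2$ objective with a single radius matches the worst-case excess risk of such an objective at all variance levels at once. The match is up to logarithms in general, and up to constants for classes such as Hölder balls of order between $1/2$ and $1$. Our lower bound also shows that convexity obstructs adaptation to the variance. Up to logarithms, and in the worst case over classes, the best convex objective loses a factor $n^{1/4}$ against the minimax risk, and the best selection among $K$ of them loses $n^{1/(2K+2)}$. Without convexity the loss is polylogarithmic.

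## 1 Introduction

We ask how much of the benefit of variance regularization a convex objective can deliver. Let $\mathcal H=-\mathcal H$ be a convex class of predictors $h:\mathcal X\to[-1,1]$. An observation is a pair $Z=(X,\varphi)$, where $X\in\mathcal X$ and $\varphi:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz with $|\varphi(0)|\le1$. The loss is $\ell(h;Z)=\varphi(h(X))$. The absolute, hinge and logistic losses have this form, with the label absorbed into $\varphi$. Write
$$R(h)=\mathbb E[\ell(h;Z)],\qquad \sigma(h)^2=\operatorname{Var}(\ell(h;Z)),$$
and let $\ell(h)\in\mathbb R^n$ be the vector of losses on an i.i.d. sample $Z_1,\dots,Z_n$.

Duchi and Namkoong [5] study the minimizer $\hat h_\rho$ of the convex *robust risk*
$$R_{n,\rho}(h)=\sup\Big\{\langle p,\ell(h)\rangle:\ p\ge0,\ \langle\mathbf 1,p\rangle=1,\ \tfrac12\|np-\mathbf 1\|_2^2\le\rho\Big\}.$$
By Cauchy–Schwarz, this is at most the sample mean plus $\sqrt{2\rho/n}$ sample standard deviations, so
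$$\mathbb E[R_{n,\rho}(h)]\le R(h)+\sigma(h)\sqrt{2\rho/n}.\tag{1}$$
They show that once $\rho$ exceeds a measure of the complexity of the class, $\hat h_\rho$ can converge faster than empirical risk minimization (ERM) when the optimal predictor has small variance. The same large radius inflates the error when that variance is large. One may hope to avoid this tradeoff by using another divergence, another risk measure, or an additional regularizer.

To compare such proposals, let $\mathcal P(\sigma)$, for $0\le\sigma\le1$, be the set of distributions having a risk minimizer $h^\star$ with $\sigma(h^\star)\le\sigma$. Define
$$\mathcal E_n(\hat h,\sigma)=\sup_{P\in\mathcal P(\sigma)}\mathbb E\big[R(\hat h)-R(h^\star)\big],\qquad M_n(\sigma)=\inf_{\hat h}\mathcal E_n(\hat h,\sigma).$$

Our main result, in Section 3, is a lower bound. Every convex objective, in the sense of Definition 1, has an *effective radius* $\rho$ such that its minimizer satisfies
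$$\mathcal E_n(\hat h,\sigma)\gtrsim\sigma\sqrt{\rho/n}+r_n(\rho)\quad\text{for all }\sigma,\tag{2}$$
where $r_n$ is an explicit nonincreasing function determined by $\mathcal H$. The bound extends to estimators that solve $K$ convex problems and select one solution by an arbitrary rule.

In Section 4 we sharpen the analysis of $\hat h_\rho$ until it matches. Thus the $\chi^2$ objectives are essentially a complete class. The two results determine what convexity costs. On a Hölder ball of order $3/4$, for example, every convex objective misses the minimax risk by a factor of order $n^{1/6}$ at some variance level, and a $\chi^2$ objective misses it by no more. A non-convex objective comes within $O(\sqrt{\log n})$ at every level.

### Related work

Maurer and Pontil [13] analyze the non-convex sample variance penalty. The discussion in [5] asks for the separation between ERM, robust estimators and variance-regularized estimators.

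Closest to our work is that of Xu and Zeevi [18]. They observe that the known bounds for standard deviation penalties are loose on nonparametric classes, and obtain better variance dependence from a moment penalty that need not preserve convexity. Their comparison is between upper bounds, so it leaves open whether a better analysis or another convex objective would do as well. We rule out both for the objectives of Definition 1.

Other optimality results for robust optimization concern large deviations [16], the robust risk itself as the target [6], or fixed-dimensional asymptotic comparisons with ERM [9, 10]. Our aggregates are the symmetric convex risk measures of Föllmer and Schied [8].

The upper bounds use several existing ideas. Rates for noiseless prediction in terms of fat-shattering go back to Bartlett and Long [3]. We also use offset symmetrization [11], the $\ell_1$–$\ell_2$ splitting of Rademacher sums [14], decomposition into level sets [2], and a halving argument of Alon, Hanneke, Holzman and Moran [1].

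**Notation.** We write $\bar z$ for the mean of $z\in\mathbb R^n$. The constants $c,C$ and those in $\lesssim$, $\asymp$ are numerical, except under condition (4) below, when they may depend on its parameters. We assume that $n$ exceeds a numerical constant, that $\mathcal H$ is closed in the topology of pointwise convergence, and that $h(x)=1$ for some $h$ and $x$. All our hard distributions have finite support, and we leave measurability aside in the upper bounds.

## 2 Convex objectives

### 2.1 Objectives and their penalties

**Definition 1.** A *convex objective* is a criterion $J(h)=A(h,\ell(h))$, where $A:\mathcal H\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has the following properties.

1. $A$ is jointly convex, and nondecreasing in each loss.
2. $A(h,z)\ge A_0(z):=A(0,z)$ for all $h$ and $z$.
3. $A_0$ is permutation invariant, $A_0(0)=0$, and $A_0(z+c\mathbf 1)=A_0(z)+c$.

The function $A$ may depend on $\mathcal H$ and $n$. It may also depend on $X_1,\dots,X_n$, provided that $A_0$ does not.

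The first property is the usual composition rule that makes $J$ convex. The second says that any regularizer is smallest at the origin. The third says that neither the order of the sample nor the origin of the loss scale matters.

The definition covers ERM, every constrained or penalized $\phi$-divergence objective on the sample, conditional value at risk, spectral risks, exponential tilting and the maximum loss. Each may be combined with any norm penalty or norm constraint.

Let $\mathsf e\in\mathbb R^n$ have $\lfloor n/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero if $n$ is odd. The *penalty* of the objective is
$$\pi(\tau)=A_0(\tau\mathsf e).$$
It is convex and even with $\pi(0)=0$, so $\pi(\tau)$ and $\pi(\tau)/\tau$ are nondecreasing for $\tau>0$. Monotonicity gives $\pi(\tau)\le\tau$. The next lemma plays the role of a variance expansion for a general objective.

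**Lemma 1.** *For every $z\in\mathbb R^n$,*
$$\bar z+\pi\Big(\frac{\|z-\bar z\mathbf 1\|_1}{2n}\Big)\le A_0(z)\le\bar z+\pi\big(\|z-\bar z\mathbf 1\|_\infty\big).$$

*Proof.* We may assume $\bar z=0$. Let $T(j)$ be the sum of the $j$ largest entries of $z$. Then $T$ is concave, vanishes at $0$ and $n$, and has maximum $\|z\|_1/2$. Hence
$$\frac{\|z\|_1}{2n}\min\{j,n-j\}\le T(j)\le\|z\|_\infty\min\{j,n-j\}.$$
The corresponding sum for $\mathsf e$ is $\min\{j,n-j\}$. A symmetric convex function is monotone under majorization [12], which gives both inequalities. ∎

### 2.2 The complexity of the class

Say that $x_1,\dots,x_k$ are *$s$-shattered* if $\{(h(x_i))_{i\le k}:h\in\mathcal H\}$ contains $[-s,s]^k$. Let $s_k$ be the supremum of the $s$ for which some $k$ points are $s$-shattered. Then $1=s_1\ge s_2\ge\cdots$, and this sequence is the inverse of the fat-shattering dimension. Define
$$r_n(\rho)=\max_{\rho\le k\le n}s_k\sqrt{k/n},\qquad b_n=\max_{k\le n}\frac{ks_k}{n},\tag{3}$$
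where an empty maximum is zero. Our results are sharp up to constants when
$$s_k\asymp k^{-\gamma}\quad\text{for some }\gamma\in(1/2,1).\tag{4}$$
In that case $r_n(\rho)\asymp\rho^{1/2-\gamma}/\sqrt n$ for $1\le\rho\le n$.

Standard arguments, given in Appendix C, provide a bound for all estimators.

**Lemma 2.** *For all $k\le n$ and $\sigma\in[0,1]$,*
$$M_n(\sigma)\ge\frac16\max\Big\{\min\{\sigma,s_k\}\sqrt{k/n},\ \frac{ks_k}{n}\Big\}.$$

## 3 A lower bound for all convex objectives

An estimator is *built from* $J_1,\dots,J_K$ if, on every sample, it returns a minimizer over $\mathcal H$ of one of them. It may use the whole sample to select the objective and to break ties. Cross-validation over a grid of $K$ tuning parameters is an example.

**Theorem 1.** *Every convex objective has an effective radius in $\{1,\dots,n\}$, determined by its penalty, $\mathcal H$ and $n$, for which the following holds. If $\hat h$ is built from convex objectives with effective radii $\rho_1,\dots,\rho_K$, then for all $\sigma\in[0,1]$,*
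$$\mathcal E_n(\hat h,\sigma)\ge c\min_{j\le K}\Big\{\sigma\sqrt{\rho_j/n}+r_n(\rho_j\vee k_0)\Big\},\qquad k_0=\lceil C\log(2K)\rceil.$$

See Appendix A for the proof. For $K=1$ the number $k_0$ is a constant, and we obtain (2) with $\rho=\rho_1\vee k_0$.

The mechanism is as follows. By fitting noise on $k$ points at amplitude $s_k$, a predictor can lower its empirical risk by about $s_k\sqrt{k/n}$. To resist this, the penalty needs slope $\sqrt{k/n}$ at amplitude $s_k$. Convexity preserves that slope at all larger amplitudes, where it causes a bias of $\sigma\sqrt{k/n}$.

A regularizer could also prevent the overfitting, but it would then suppress signals with the same distribution as the noise. Our hard distribution combines all three difficulties, so that it defeats the $K$ objectives simultaneously.

**Example 1 (Linear predictors).** Let $\mathcal H=\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$ on the unit ball of $\mathbb R^d$, with $C\le d\le n$. Orthonormal points give $s_d\ge d^{-1/2}$. According as its effective radius is at most $d$ or larger, every convex objective satisfies
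$$\mathcal E_n(\hat h,0)\gtrsim\frac1{\sqrt n}\qquad\text{or}\qquad\mathcal E_n(\hat h,\sigma)\gtrsim\sigma\sqrt{\frac dn}\ \text{ for all }\sigma.$$
ERM has excess risk $O(n^{-1/2})$ on all these problems. So a convex objective that improves on this rate at zero variance must lose a factor $\sqrt d$ to ERM elsewhere.

## 4 Robust objectives attain the bound

### 4.1 Guarantees at every radius

Let $U_\rho=\sup_{h\in\mathcal H}\big(R(h)-R_{n,\rho}(h)\big)_+$ be the slack needed for the robust risk to bound the population risk. By (1),
$$\mathbb E[R(\hat h_\rho)]\le\inf_{h\in\mathcal H}\Big\{R(h)+\sigma(h)\sqrt{2\rho/n}\Big\}+\mathbb E[U_\rho].\tag{5}$$
The bounds in [5, Theorems 3 and 4] require a minimum radius and have a remainder that grows like $\rho/n$. To match Theorem 1 we need a remainder that decreases with $\rho$.

**Theorem 2.**

*(i) For every class and every integer $k\le n$, the radius $\rho=Ck\log^3n$ satisfies $U_\rho\lesssim(r_n(k)+b_n)\log^3n$ with probability at least $1-C/n^2$.*

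*(ii) Under (4), $\mathbb E[U_\rho]\lesssim r_n(\rho)$ for all $\rho\in[1,n]$. If also $\rho\ge C\log n$, then $U_\rho\lesssim r_n(\rho)$ with probability at least $1-C/n^2$.*

We prove the theorem in Appendix B. Its first consequence is the completeness of the $\chi^2$ family.

**Corollary 1.** *Let $\hat h$ minimize a convex objective. There is a radius $\rho$ such that*
$$\mathcal E_n(\hat h_\rho,\sigma)\lesssim\log^3n\cdot\mathcal E_n(\hat h,\sigma)\quad\text{for all }\sigma\in[0,1].$$
*Under (4) the logarithm can be omitted. Moreover, with $\beta=1-\frac1{2\gamma}$, we then have for all $\rho\in[1,n]$ and $\sigma\in[0,1]$*
$$\mathcal E_n(\hat h_\rho,\sigma)\asymp\frac{\sigma\sqrt\rho+\rho^{1/2-\gamma}}{\sqrt n},\qquad M_n(\sigma)\asymp\frac{\sigma^\beta}{\sqrt n}+n^{-\gamma}.\tag{6}$$

*Proof.* Apply Theorem 1 with $K=1$, then (5) and Theorem 2(i) with $k=\rho_1\vee k_0$. The remaining terms are absorbed because $U_\rho\le4$ and $1/n\le b_n\le6M_n(\sigma)$. Under (4), use Theorem 2(ii) instead.

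That part also gives the upper bound on $\mathcal E_n(\hat h_\rho,\sigma)$ in (6). Comparing it with Theorem 1 at $\sigma=0$ and $\sigma=1$ shows that $R_{n,\rho}$ has effective radius of order $\rho$, which gives the lower bound.

For $M_n$, use the radius $\rho_\sigma=\min\{n,\sigma^{-1/\gamma}\}$, and Lemma 2 with $k=\lfloor\rho_\sigma\rfloor$ and $k=n$. ∎

### 4.2 The price of convexity

The risk of $\hat h_\rho$ in (6) is affine in $\sigma$, whereas the minimax risk is concave. We measure the resulting gap by
$$\Pi_K(\mathcal H,n)=\inf_{\hat h}\ \sup_{0\le\sigma\le1}\frac{\mathcal E_n(\hat h,\sigma)}{M_n(\sigma)},$$
where $\hat h$ ranges over estimators built from any $K$ convex objectives.

For upper bounds, take radii $\rho_1,\dots,\rho_K$, let $\Delta_j$ be the high-probability bound on $U_{\rho_j}$ from Theorem 2, and minimize
$$h\mapsto\min_{j\le K}\{R_{n,\rho_j}(h)+\Delta_j\}.\tag{7}$$
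The minimizer is built from $K$ robust objectives. Outside an event of probability $CK/n^2$, the criterion (7) bounds $R$ from above. Inequality (1) then gives
$$\mathcal E_n(\hat h,\sigma)\le\min_{j\le K}\Big\{\sigma\sqrt{2\rho_j/n}+\Delta_j\Big\}+\frac{CK}{n^2}.\tag{8}$$

**Corollary 2.** *Under (4), with constants independent of $K$,*
$$n^{\beta/(2K)}\lesssim\Pi_K(\mathcal H,n)\lesssim n^{\beta/(2K)}+\sqrt{\log n}.$$

*Proof.* Suppose an estimator has ratio at most $Q\ge1$. If $k_0>n$, then $n^{1/K}$ is bounded and the lower bound is trivial. Otherwise put $\rho_j'=\rho_j\vee k_0$. For each real $k\in[k_0,n]$, Theorem 1 and (6) at $\sigma=k^{-\gamma}$ give an index $j$ with
$$\rho_j'(CQ)^{-2}\le k\le\rho_j'(CQ)^{2/(2\gamma-1)}.$$
Thus $K$ intervals, each with endpoint ratio $(CQ)^{2/\beta}$, cover $[k_0,n]$. It follows that $(CQ)^{2K/\beta}\ge n/k_0$, and $k_0^{1/K}$ is bounded.

For the upper bound we may assume $K\le\lceil\log n\rceil$. Set $Q=n^{\beta/(2K)}$ and $\rho_j=Q^{2+2(j-1)/\beta}$. The intervals $[\rho_jQ^{-2},\rho_jQ^{2/(2\gamma-1)}]$ cover $[1,n]$. Apply (8) with the radii $\rho_j\vee C\log n$, and take the $j$ whose interval contains $\rho_\sigma$. ∎

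For fixed $K$, this determines the price up to constants. It also shows that a bounded price requires $K\gtrsim\log n$.

With $K=\lceil\log n\rceil$, the single criterion (7) has price $O(\sqrt{\log n})$. After subtracting a constant, it has every property in Definition 1 except convexity. Convexity is therefore responsible for the polynomial gap.

**Example 2 (Hölder balls).** Let $\mathcal H$ consist of the functions $h:[0,1]\to[-1,1]$ with $|h(x)-h(x')|\le|x-x'|^\gamma$, where $1/2<\gamma<1$. Any $k\ge2$ points include two at distance at most $1/(k-1)$. Together with linear interpolation on a regular grid, this gives $s_k=\frac12(k-1)^{-\gamma}$. For $\gamma=3/4$, the orders of the excess risk are as follows.

| | $\sigma=0$ | $\sigma=1$ |
|---|---|---|
| radius $\rho=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| radius $\rho=n^{1/3}$ | $n^{-7/12}$ | $n^{-1/3}$ |
| radius $\rho=n$ | $n^{-3/4}$ | $1$ |
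| minimax risk | $n^{-3/4}$ | $n^{-1/2}$ |

No convex objective improves on one entry of any of the first three rows without worsening the other. The second row attains the optimal price $n^{1/6}$.

Finally, we identify the largest price over all classes.

**Corollary 3.** *For fixed $K$ and all sufficiently large $n$,*
$$\frac{n^{1/(2K+2)}}{\log^3n}\lesssim\sup_{\mathcal H}\Pi_K(\mathcal H,n)\lesssim n^{1/(2K+2)}\log^3n.$$
*The upper bound is attained with radii that do not depend on $\mathcal H$.*

*Proof.* Put $Q=n^{1/(2K+2)}$. For the upper bound, use (8) and Theorem 2(i) with $k=m_j:=\lceil Q^{2j}\rceil$, for $1\le j\le K$. Given $\sigma$, let $k^\star$ be the largest $k\le n$ with $s_k\ge\sigma$. We apply Lemma 2 in two cases.

- If $k^\star<m_K$, take the first $j$ with $m_j>k^\star$. Then $m_j\le2Q^2k^\star$, so $\sigma\sqrt{m_j/n}\lesssim QM_n(\sigma)$. Also $r_n(m_j)\lesssim M_n(\sigma)$.
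- If $k^\star\ge m_K$, then $\sigma\sqrt{m_K/n}\lesssim M_n(\sigma)$ and $r_n(m_K)\le b_n\sqrt{n/m_K}\lesssim QM_n(\sigma)$.

For the lower bound, let $\mathcal H$ be the box $\{h:|h(k)|\le a_k\text{ for all }k\}$ on $\{1,\dots,n\}$. Take $a_1=1$, take $a_k=Q^{1-2i}$ when $Q^{2i-2}<k\le Q^{2i}$ and $1\le i\le K$, and take $a_k=0$ otherwise. Then $s_k=a_k$.

For $1\le i\le K+1$, set $\sigma_i=Q^{2-2i}$ and $W_i=Q^{1-i}/\sqrt n$. We have $b_n\le Q/n=W_{K+1}$. Theorem 2(i) with $k=\lfloor Q^{2i-2}\rfloor+1$ therefore gives $M_n(\sigma_i)\lesssim W_i\log^3n$.

Among the $K+1$ intervals $[1,Q^2],(Q^2,Q^4],\dots,(Q^{2K},n]$, one contains no effective radius, say the $i$th. A radius above it has $\sigma_i\sqrt{\rho_j/n}\ge QW_i$. A radius below it has $r_n(\rho_j\vee k_0)\gtrsim QW_i$, as we see by taking $k=\lfloor Q^{2i-2}\rfloor$ in (3). Theorem 1 gives $\mathcal E_n(\hat h,\sigma_i)\gtrsim QW_i$. ∎

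## 5 Discussion

For worst-case guarantees in terms of the variance, replacing the $\chi^2$ ball by another convex aggregate, or adding a regularizer, gains at most logarithmic factors. Polynomial gains come from selecting among several radii, and Corollaries 2 and 3 quantify what each additional radius provides. The obstruction is not computational, since about $\log n$ convex programs remove it up to logarithms.

The lower bound uses the symmetry and shift equivariance in Definition 1, and it concerns objectives that evaluate the losses at one predictor at a time. We have not shown that these restrictions can be dropped. We also leave open the exact logarithmic factors for general classes.

## A Proof of Theorem 1

Fix $\epsilon=1/512$. The main step is the following construction.

**Proposition 1.** *Consider $K$ convex objectives, and let $G>0$ and $\sigma\in[0,1]$. Call an objective **strict** if $\pi(\sigma/32)\ge3G$. Assume one of the following.*

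*(a) All the objectives are strict.*

*(b) For some $k_0\le k\le n$, the number $s=G\sqrt{n/(k-1)}$ satisfies $\sigma\le s<s_k$, and every objective that is not strict is **lax**, meaning $\pi(8s)\le\epsilon G$.*

*Then there is $P\in\mathcal P(\sigma)$ under which, with probability at least $1/4$, every minimizer of every objective has excess risk at least $cG$.*

We first deduce the theorem. Define the effective radius as the least $i\le n$ such that
$$\pi(8s_i)\le\frac\epsilon2\,s_i\sqrt{i/n},\tag{9}$$
or as $n$ if there is none.

Let $e_\star$ be the minimum in Theorem 1, and put $G=\epsilon e_\star/6144$. If $M_n(\sigma)\ge G/6$, we are done. Otherwise Lemma 2 gives
$$\min\{\sigma,s_i\}\sqrt{i/n}<G\quad\text{for all }i\le n,\qquad s_n<G.\tag{10}$$
Each objective has either $\sigma\sqrt{\rho_j/n}\ge e_\star/2$ or $r_n(\rho_j\vee k_0)\ge e_\star/2$.

Consider an objective of the first kind. By (10) at $i=1$, we have $\rho_j\ge2$. For $i=\rho_j-1$ we have $\sigma\sqrt{i/n}\ge e_\star/4>G$, so (10) gives $s_i\le4G\sigma/e_\star\le\sigma/256$. Since (9) fails at $i$, we have $s_i>0$, and convexity gives
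$$\pi_j(\sigma/32)\ge\frac\sigma{32}\cdot\frac{\pi_j(8s_i)}{8s_i}\ge\frac{\epsilon\sigma}{512}\sqrt{i/n}\ge3G.$$
Thus the objective is strict. If all objectives are of this kind, (a) holds.

Otherwise let $k\in[k_0,n]$ be the largest index with $s_k\sqrt{k/n}\ge e_\star/2$. Then $s=G\sqrt{n/(k-1)}<s_k$, and (10) gives $\sigma\le s$ and $k<n$. Every objective of the second kind has $\rho_j\le k<n$, so (9) holds at $\rho_j$. As $s<s_{\rho_j}$, convexity gives
$$\pi_j(8s)\le\frac\epsilon2s\sqrt{k/n}\le\epsilon G.$$
Thus (b) holds. In either case the proposition proves the theorem. ∎

### A.1 Proof of Proposition 1

We treat (b), and return to (a) at the end. Put
$$m=k-1,\qquad g=\epsilon G,\qquad\kappa=g/s=\epsilon\sqrt{m/n},\qquad\delta=\epsilon^2/40.$$

**The distributions.** Choose $s$-shattered points $x_0,\dots,x_m$. Let $X=x_0$ with probability $1/2$, and $X=x_i$ with probability $1/(2m)$ for each $i\ge1$. Let $Y$ be an independent uniform sign. Write $[u]$ for the projection of $u$ onto $[-s,s]$, and $\theta(u)$ for the projection of $u/\sigma$ onto $[0,1]$.

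For $\omega\in\{-1,0,1\}^m$, define $P_\omega$ by the losses
$$\varphi(u)=\begin{cases}\operatorname{dist}(u,[-s,s])+\kappa\,\big|[u]-s\omega_i\big|-\tfrac12Y\,1\{\omega_i=0\}\,[u],&X=x_i,\ i\ge1,\\[3pt]\operatorname{dist}(u,[0,\sigma])+g\,(1-\theta(u))+\tfrac12Y\sigma\theta(u),&X=x_0.\end{cases}$$
If no objective is strict, use $\varphi=0$ at $x_0$ and omit the corresponding terms below. If one is strict, then $\sigma/32\ge\pi(\sigma/32)\ge3G$, so $g\le\sigma/2$.

Each nonzero loss has outer slopes $-1$ and $1$, with nondecreasing slopes in $[-1,1]$ between them. It is therefore convex and 1-Lipschitz. Also $0\le\varphi(0)\le g$.

Write $h_i=h(x_i)$. Averaging over $Y$ gives
$$R(h)\ge\frac g2\big(1-\theta(h_0)\big)+\frac\kappa{2m}\sum_{i=1}^m\big|[h_i]-s\omega_i\big|.\tag{11}$$
The class contains $h^\star$ with $h^\star_0=\sigma$ and $h^\star_i=s\omega_i$. It has zero risk and losses bounded in absolute value by $\sigma/2$. Hence $P_\omega\in\mathcal P(\sigma)$, and $R$ is the excess risk.

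Decompose $\ell(h)=B(h)+y(h)$, where $B(h)$ collects the distance terms. The coordinates of $B$ are nonnegative, convex in $h$, and zero at $h=0$. They depend on the sample only through the covariates. The remainder satisfies $\|y(h)\|_\infty\le2s$.

Let $S_i$ be the sum of the signs $Y$ over the observations at $x_i$, and let $S=(S_0,\dots,S_m)$. Then
$$0\le\bar y(h)-\frac1{2n}\Big(\sigma\theta(h_0)S_0-\sum_{i:\,\omega_i=0}S_i[h_i]\Big)\le2g.\tag{12}$$
By Definition 1 and Lemma 1, every objective satisfies
$$J(0)\le g,\qquad J(h)\ge\bar y(h).\tag{13}$$

**A common event.** Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Set $\omega_i'=1\{\omega_i=0\}\operatorname{sign}(S_i)$, breaking ties by independent fair coins. Given the covariates, the signal pattern $\omega$ and the noise pattern $\omega'$ have the same product law.

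For each objective, define
$$\Omega(h)=A(h,B(h)),\qquad D(w)=\inf_{h\in\mathcal H:\ \Omega(h/2)\le2g}\ \frac1{ms}\sum_{i:\,w_i\ne0}\big|[h_i]-sw_i\big|.$$
Thus $D(w)$ measures how well the pattern $w$ can be fitted at a small cost in regularization. The feasible set contains $0$ and is fixed given the covariates. Changing one coordinate of $w$ changes $D(w)$ by at most $2/m$.

Consider the event that all of the following hold.

- **(E1)** $S_0\ge0$, and each of $(X,Y)=(x_0,\pm1)$ occurs at least $n/8$ times.
- **(E2)** $\|S\|_2\le4\sqrt n$.
- **(E3)** $T:=\sum_{i:\,\omega_i=0}|S_i|\ge\sqrt{mn}/8$.
- **(E4)** $D(\omega')\le D(\omega)+2\delta$ for each objective.

By symmetry and Chebyshev's inequality, (E1) has probability at least $1/2-24/n$. Since $\mathbb E\|S\|_2^2=n$, (E2) fails with probability at most $1/16$.

For (E3), put $v=\mathbb ES_1^2=n/(2m)\ge1/2$. Then $\mathbb ES_1^4\le v+3v^2\le5v^2$, so Hölder's inequality gives $\mathbb E|S_1|\ge\sqrt{v/5}$. Hence $\mathbb ET\ge\sqrt{mn}/7$. The Efron–Stein inequality [4] gives $\operatorname{Var}(T)\le\frac12(4n+n/2)$, so (E3) fails with probability at most $C/m$.

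Finally, the bounded differences inequality [4], applied given the covariates, shows that (E4) fails with probability at most $2Ke^{-\delta^2m/2}$.

Choose the constant in $k_0$ so large that the event has probability at least $1/4$ and $m\ge4/\epsilon^2$. We show that on this event every minimizer $\hat h$ of every objective has $R(\hat h)\ge\delta g$. Averaging over $\omega$ then gives the required distribution.

**Strict objectives.** Let $z=\ell(\hat h)$. By (12), (E1) and (E2),
$$\bar z\ge-\frac{s\sqrt m\,\|S\|_2}{2n}\ge-2G.$$
Suppose $\theta(\hat h_0)\ge1/2$. The losses at $(x_0,1)$ and $(x_0,-1)$ then differ by at least $\sigma/2$, so (E1) gives $\|z-\bar z\mathbf 1\|_1\ge n\sigma/16$. By Lemma 1,
$$J(\hat h)\ge-2G+\pi(\sigma/32)\ge G>J(0),$$
a contradiction. Thus $\theta(\hat h_0)<1/2$, and (11) gives $R(\hat h)\ge g/4$.

**Lax objectives.** Joint convexity and Lemma 1 give
$$A\Big(\frac h2,\frac{z+w}2\Big)\le\frac12A(h,z)+\frac12\big(\bar w+\pi(2\|w\|_\infty)\big).$$
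Apply this with $(z,w)=(\ell(h),-y(h))$, and then with $(z,w)=(B(h),2y(h/2))$. Using monotonicity, $B(h/2)\le B(h)/2$ and $\pi(8s)\le g$, we obtain for every $h\in\mathcal H$
$$\Omega(h/2)\le\tfrac12\big(J(h)-\bar y(h)+g\big),\tag{14}$$
$$J(h/2)\le\tfrac12\Omega(h)+\bar y(h/2)+\tfrac12g.\tag{15}$$

Suppose $R(\hat h)<\delta g$. By (11), $\sum_{i\ge1}|[\hat h_i]-s\omega_i|\le2\delta ms$. In particular $\sum_{i:\,\omega_i=0}[\hat h_i]^2\le2\delta ms^2$. Cauchy–Schwarz, (12) and (13) yield
$$J(\hat h)\ge\bar y(\hat h)\ge-2\sqrt{2\delta}\,G\ge-g.\tag{16}$$
Since $J(\hat h)\le J(0)\le g$, inequality (14) gives $\Omega(\hat h/2)\le2g$. Therefore $D(\omega)\le2\delta$, and (E4) gives $D(\omega')\le4\delta$.

We can thus choose $h\in\mathcal H$ with $\Omega(h/2)\le2g$ for which the errors $d_i=|[h_i]-s\omega_i'|$ satisfy $\sum_{i:\,\omega_i=0}d_i\le5\delta ms$. As $d_i\le2s$, their squares sum to at most $10\delta ms^2$.

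For these indices, $\omega_i'[h_i/4]\ge s/4-d_i$. This follows by checking the cases $\omega_i'h_i>s$, $|h_i|\le s$ and $\omega_i'h_i<-s$. Consequently, (12), (E2) and (E3) give
$$\begin{aligned}\bar y(h/4)&\le2g+\frac{\sigma S_0}{2n}-\frac{sT}{8n}+\frac{\|S\|_2\,s\sqrt{10\delta m}}{2n}\\&\le2g+\frac{2G}{\sqrt m}-\frac G{64}+2\sqrt{10\delta}\,G\ \le\ -4g.\end{aligned}$$
Inequality (15), applied to $h/2$, now gives $J(h/4)\le g-4g+g/2<-g$. Together with (16), this contradicts the optimality of $\hat h$.

**Case (a).** Take $x_0$ at which some member of $\mathcal H$ equals $1$. With probability $1/2$ use the above loss at $x_0$, and otherwise use the zero loss. On (E1), every predictor has nonnegative empirical risk, and the argument for strict objectives applies. ∎

## B Proof of Theorem 2

### B.1 A uniform bound by the robust risk

Let $\mathcal G=\{\ell(h;\cdot)-R(h):h\in\mathcal H\}$, a class bounded by $4$. Let $\Gamma_2$ and $\Gamma_\infty$ be nonincreasing functions on $(0,8]$, each at least $\log(8/s)$. Suppose that on any $2n$ observations, $\mathcal G$ contains $s$-nets of log-cardinality at most $\Gamma_2(s)$ for $\|\cdot\|_2/\sqrt{2n}$, and at most $\Gamma_\infty(s)$ for $\|\cdot\|_\infty$.

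**Lemma 3.** *There is a numerical $c_0>0$ with the following property. If $\tau\in(0,8]$ and $\Gamma_2(\tau)\le c_0\rho$, then for each $t\ge0$, with probability at least $1-Ce^{-t}$,*
$$U_\rho\lesssim\tau\sqrt{\frac\rho n}+\frac1{\sqrt n}\int_0^\tau\!\sqrt{\Gamma_2(s)}\,ds+\frac1n\int_0^8\!\Gamma_\infty(s)\,ds+\frac{1+t}n+\sqrt{\frac tn}\,1\{t>c_0\rho\}.$$

*Proof.* For $y\in\mathbb R^n$, define
$$\|y\|_{(\rho)}=\max\{\langle u,y\rangle:\|u\|_\infty\le\tfrac12,\ \|u\|_2^2\le\rho\}.$$
For a maximizing $u$, the weights $p=(\mathbf 1+u-\bar u\mathbf 1)/n$ are feasible in the robust risk. They give the value $(1-\bar u)\bar y+\|y\|_{(\rho)}/n$, where $1-\bar u\in[\frac12,\frac32]$. It follows that
$$nU_\rho\le\sup_{y\in\mathcal G}\Big(-\tfrac32\sum_iy(Z_i)-\|(y(Z_i))_i\|_{(\rho)}\Big)_+.$$

*Symmetrization.* Feige [7, Theorem 1] shows that independent nonnegative variables $W_i$ with means at most one satisfy $\mathbb P(\sum W_i<\mathbb E\sum W_i+1)\ge1/13$. Take an independent sample $Z'$ and $W_i=1-y(Z_i')/4$. Then $\sum_iy(Z_i')>-4$ with probability at least $1/13$. Hence $\mathbb P(nU_\rho>a+6)\le13\,\mathbb P(V>a)$ for $a\ge0$, where
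$$V=\sup_{y\in\mathcal G}\Big\{\tfrac32\sum_i\big(y(Z_i')-y(Z_i)\big)-\|(y(Z_i))_i\|_{(\rho)}\Big\}.$$

Condition on the $2n$ observations and swap each pair at random. Regard $y$ as a vector in $\mathbb R^{2n}$. Let $\xi$ equal $-1$ on the sample and $1$ on its copy. For fixed $w$, Hoeffding's inequality gives
$$\mathbb P\big(\langle\xi,w\rangle>2\|w\|_2\sqrt t\big)\le e^{-t}.\tag{17}$$

*Splitting.* Put $\eta_0=\tau\sqrt{n/\rho}$. Given $y$, let $\eta$ be the first of $\eta_0,2\eta_0,4\eta_0,\dots$ for which the vector $b$, obtained by clipping $y$ to $[-\eta,\eta]$, satisfies $\|b\|_2^2\le\rho\eta^2$. Since $\|y\|_2^2\le32n$, at most $C/\tau\le Ce^{\Gamma_2(\tau)}$ values of $\eta$ occur. Minimality gives
$$\frac{\|b\|_2^2}{4\eta}\ge\frac{\rho(\eta-\eta_0)}{16}.$$

Set $a=y-b$. Use $b/(2\eta)$, restricted to the sample, as the vector $u$ in $\|\cdot\|_{(\rho)}$. The expression defining $V$ is then at most $V_1+V_2$, where, with operations taken coordinatewise,
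$$V_1=\langle\xi,f\rangle-\frac{\|b\|_2^2}{4\eta},\qquad f=\tfrac32b+\frac{b^2}{4\eta},\qquad V_2=\big\langle\xi,\tfrac32a+\tfrac14|a|\big\rangle-\tfrac14\|a\|_1.$$

*The clipped part.* For fixed $\eta$, the map $y\mapsto f$ is coordinatewise 2-Lipschitz. Apply (17) on a $\tau$-net, and Dudley's tail inequality [17, Theorem 8.1.6] to the differences from that net. After a union bound over $\eta$, with probability at least $1-Ce^{-t}$, all $y$ satisfy
$$\langle\xi,f\rangle\le2\|f\|_2\sqrt{2c_0\rho+t}+C\sqrt n\Big(\int_0^\tau\sqrt{\Gamma_2}+\tau\sqrt{\rho+t}\Big).$$
Here $\|f\|_2\le2\min\{\eta\sqrt\rho,\sqrt{32n}\}$. If $t\le c_0\rho$ and $c_0$ is small, the first term is at most $\rho\eta/32$. Otherwise it is at most $C\sqrt{nt}$. Since $\rho\eta_0=\tau\sqrt{n\rho}$,
$$V_1\le-\frac{\rho\eta}{32}+C\sqrt n\Big(\int_0^\tau\sqrt{\Gamma_2}+\tau\sqrt\rho+\sqrt t\,1\{t>c_0\rho\}\Big).\tag{18}$$

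*The tails.* Let $s$ range over the numbers $2^i\eta_0<4$ with $i\ge0$. Define
$$\lambda_s(y)=\min\{(y-s)_+,s\},\qquad m_s=\#\{j:|y_j|>s/2\}.$$
The positive and negative parts of $a$ are $\sum_{s\ge\eta}\lambda_s(\pm y)$.

Set $\vartheta=2^{-12}$, and approximate $y$ by a point $y'$ of a $\vartheta s$-net in $\|\cdot\|_\infty$. Both $\lambda_s(\pm y)$ and $\lambda_s(\pm y')$ vanish outside the $m_s$ coordinates just counted. By (17), simultaneously for all $y$, $s$ and both signs,
$$\begin{aligned}|\langle\xi,\lambda_s(\pm y)\rangle|&\le\vartheta sm_s+2s\sqrt{m_s\big(2\Gamma_\infty(\vartheta s)+t\big)}\\&\le2\vartheta sm_s+\frac s\vartheta\big(2\Gamma_\infty(\vartheta s)+t\big).\end{aligned}$$
The failure probability is at most $4\sum_se^{-\Gamma_\infty(\vartheta s)-t}\le Ce^{-t}$.

Since $m_\eta\le4\|b\|_2^2/\eta^2\le4\rho$,
$$\sum_{s\ge\eta}sm_s\le4\sum_{j:\,|y_j|>\eta/2}|y_j|\le4\|a\|_1+16\rho\eta.$$
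Summing over the layers and both signs gives
$$\begin{aligned}V_2&\le8\vartheta\big(4\|a\|_1+16\rho\eta\big)-\tfrac14\|a\|_1+C\Big(\int_0^8\Gamma_\infty+t\Big)\\&\le\frac{\rho\eta}{32}+C\Big(\int_0^8\Gamma_\infty+t\Big).\end{aligned}$$
Adding (18) proves the lemma. ∎

### B.2 Covering numbers

Put $m=2n$ and $v(s)=\#\{k\le m:s_k\ge s\}$. Let $\Lambda(v)=v\log^2(e^2+m/v)$, an increasing function with $\Lambda(0)=0$.

**Lemma 4.** *On any $m$ points, the $\ell_\infty$ covering number of $\mathcal H$ satisfies*
$$\log N_\infty(s)\lesssim\sum_{j\ge1}\Lambda\big(v((4/3)^js/2)\big).$$

*Proof.* We use the halving argument of [1]. Let $F$ be a nonempty set of restrictions of members of $\mathcal H$, lying within distance $r$ of a vector $c$. Label coordinate $i$ of $f\in F$ by $+1$ if $f_i\ge c_i+r/2$, by $-1$ if $f_i\le c_i-r/2$, and leave it unlabeled otherwise.

For $F'\subseteq F$, let $\operatorname{sh}(F')$ count the sets of coordinates on which $F'$ realizes every sign pattern. Each such set is $r/2$-shattered by $\mathcal H$. Indeed, half-differences of functions with opposite patterns belong to $\mathcal H$ and realize every pattern with margin $r/2$. By separation, their convex hull contains the cube. So with $v=v(r/2)$,
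$$\log_2\operatorname{sh}(F)\le u:=v\log_2(em/v),$$
where $u=0$ if $v=0$.

If $F'_{i,\pm}$ are the subclasses with label $\pm1$ at $i$, then $\operatorname{sh}(F')\ge\operatorname{sh}(F'_{i,+})+\operatorname{sh}(F'_{i,-})$. This holds because a set counted by both subclasses is counted by $F'$ both with and without $i$.

Given $f$, start with $F'=F$ and scan the coordinates. At each one, guess the sign whose subclass has the larger count. If $f$ has the opposite label, record the coordinate and replace $F'$ by the subclass containing $f$. Each record at least halves the count, so there are at most $u$ records.

The recorded set determines a sign vector $w$ that agrees with all labels of $f$, and $\|f-c-rw/4\|_\infty\le3r/4$. There are at most $\sum_{j\le u}\binom mj\le e^{C\Lambda(v)}$ recorded sets. Thus that many balls of radius $3r/4$ cover $F$. Iterating proves the lemma. ∎

Composition with 1-Lipschitz losses does not increase covering numbers. Centering adds one bounded scalar parameter, and placing the nets inside the class changes the scale by a factor of two. Lemma 4 therefore gives a choice of $\Gamma_\infty$, with $\Gamma_\infty(8)=0$, such that
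$$\Gamma_\infty(s)\lesssim(1+v(cs))\log^2n\,\log(16/s),\qquad\int_0^8\Gamma_\infty\lesssim\sum_{k\le2n}s_k\log^2\Big(e^2+\frac{2n}k\Big).\tag{19}$$
The second bound uses $\int_0^\infty\Lambda(v(s))\,ds=\sum_{k\le m}s_k(\Lambda(k)-\Lambda(k-1))$ and $\Lambda(k)-\Lambda(k-1)\le\Lambda(k)/k$.

### B.3 Completing the proof

*Part (i).* Take $\Gamma_2=\Gamma_\infty$ and $\tau=\min\{8,C(s_k+1/n)\}$. For large enough $C$, either $\tau=8$ or $v(c\tau)<k$. Hence $\Gamma_2(\tau)\lesssim k\log^3n$, and Lemma 3 applies at the stated radius.

Separating the range $s<1/n$ in (19) gives
$$\int_0^\tau\sqrt{\Gamma_2}\lesssim\log^{3/2}n\,\Big(\frac1{\sqrt n}+\tau\sqrt k+\sum_{k<j\le2n}\frac{s_j}{\sqrt j}\Big)\lesssim\sqrt n\,(r_n(k)+b_n)\log^{5/2}n.$$
The term $\tau\sqrt\rho$ obeys the same bound, and $\int_0^8\Gamma_\infty\lesssim nb_n\log^3n$. Taking $t=2\log n\le c_0\rho$ proves (i).

*Part (ii).* Rudelson and Vershynin [15, Theorem 1.3] prove the following. Suppose the fat-shattering dimension of a class satisfies $\operatorname{fat}(as)\le\frac12\operatorname{fat}(s)$ for some $a>1$ and all $s>0$. Then its $L_2(\mu)$ entropy at scale $s$ is at most $C_a\operatorname{fat}(cs)$, uniformly over finitely supported probability measures $\mu$.

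Condition (4) implies this hypothesis. We may therefore take $\Gamma_2(s)=Cs^{-1/\gamma}$ for $s<8$, $\Gamma_2(8)=0$, and $\tau\asymp\rho^{-\gamma}$.

The first two terms in Lemma 3 are $O(\rho^{1/2-\gamma}/\sqrt n)$, because $\gamma>1/2$. By (19) and $\gamma<1$, the third is $O(n^{-\gamma})$, which is $O(r_n(\rho))$ for $\rho\le n$. Taking $t=2\log n$ gives the probability bound.

Integrating over $t$ adds $O(1/n+e^{-c_0\rho/2}/\sqrt n)$ to these three terms. This is also $O(r_n(\rho))$, which gives the bound in expectation. ∎

## C Proof of Lemma 2

Let $x_1,\dots,x_k$ be $s$-shattered, and let $\omega$ be uniform on $\{-1,1\}^k$.

For the first bound, put $a=\min\{\sigma,s\}$ and $\nu=\sqrt{k/(8n)}$. Draw $X$ uniformly from the $k$ points. At $x_i$, use $\varphi(u)=|u-aY|$, where $Y$ is a sign with mean $\nu\omega_i$. A predictor with values $a\omega_i$ is optimal. Its loss lies in $\{0,2a\}$, so its standard deviation is at most $\sigma$.

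Let $u_i$ be the projection of $\hat h(x_i)$ onto $[-a,a]$. The excess risk is at least $\frac\nu k\sum_i(a-\omega_iu_i)$. Flipping $\omega_i$ changes the law of one observation by at most $2\nu^2/k$ in squared Hellinger distance. It therefore changes the law of the sample by at most $\sqrt{2n\nu^2/k}=1/2$ in total variation. Hence $\mathbb E[\omega_iu_i]\le a/2$, and the average excess risk is at least $\nu a/2\ge\frac16a\sqrt{k/n}$.

For the second bound, give each $x_i$ probability $1/(2n)$ and the loss $|u-s\omega_i|$. Use the zero loss with the remaining probability. The optimal loss is identically zero. Each $\omega_i$ is unobserved with probability at least $1/2$, in which case the expected loss at $x_i$ is at least $s$. The average excess risk is thus at least $ks/(4n)$.

Letting $s$ increase to $s_k$ proves the lemma. ∎
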